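# Steady-state convergence to nearly optimal packings of subanalytic Pareto fronts under a Pareto-compliant indicator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Archives that select by distance can deteriorate, while archives that select by hypervolume are biased by the shape of the Pareto front. Both kinds can stall when one solution is exchanged at a time. We show that these defects can be removed together for large archives. For each archive size $N$ we construct a strictly Pareto-compliant indicator on the unit cube of objective vectors, using no information about the problem. On every fixed infinite subanalytic Pareto front, *every* local optimum of this indicator under single exchanges attains $1-o(1)$ times the largest possible minimum distance $\delta_N$ as $N\to\infty$. It also dominates every feasible vector up to an error $(1+o(1))\delta_N$. The front may be curved, disconnected or degenerate, and the number of objectives is arbitrary. An elitist $(N+1)$ algorithm whose mutation density is bounded below reaches this quality almost surely, keeps it, and converges to the front. For Hölder objectives in fixed dimensions, and almost every value of a shift parameter, the expected time to reach it is polynomial in $N$. With three or more objectives, no Pareto-compliant indicator can give such a guarantee uniformly over fronts.

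**Keywords:** Multi-objective optimization; Evolutionary algorithm; Archiving; Pareto compliance; Best packing

## 1. Introduction

A multi-objective evolutionary algorithm (MOEA) with room for $N$ solutions should bring them to the Pareto front and space them evenly along it. Chen, Zou and Xie [5] made this goal precise through the *B-Pareto front*: a set of $N$ Pareto-optimal vectors that leaves no gaps and has the largest possible minimum distance. Their archive rule evaluates a function defined from the unknown front, and it sometimes replaces all $N$ members at once. No time bound is given. It is natural to ask whether an ordinary algorithm can approach this goal, seeing only objective values and exchanging one solution at a time.

Selection by distance is the direct approach. However, the archives of SPEA2 and NSGA-II can become strictly worse than earlier ones in the Pareto sense [16,17]. Rigorous results on their spread concern particular benchmarks. Steady-state SPEA2 attains an optimal spread on the linear front of OneMinMax [1], and NSGA-II approximates its many-objective version poorly [23]. Zhang et al. [21] optimize the minimum distance with the help of a learned model of the front, and show that an optimal packing has a fill distance within a constant factor of the best.

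Deterioration can be prevented by $\epsilon$-dominance [11,14], by multi-level grids [15], or by a strictly Pareto-compliant indicator such as the hypervolume, the integral R2 indicator [19] or the magnitude [7]. These methods control approximation errors or indicator values rather than the minimum distance. For two objectives, the density of hypervolume-optimal sets depends on the slope of the front [2]. Moreover, elitist hypervolume archives with fewer than $N$ offspring can be trapped away from their own optimum [4,22].

In this paper we construct a strictly Pareto-compliant indicator $I_N$, for objective vectors in $[0,1]^m$, that has no bad local optima when $N$ is large. For each infinite subanalytic front, all archives that no single exchange improves meet both requirements of a B-Pareto front up to factors $1+o(1)$ (Theorem 1). An elitist $(N+1)$ MOEA with mutation density bounded below reaches this quality almost surely. For Hölder objectives in fixed dimensions, and almost every shift of an underlying grid, it does so in expected polynomial time (Theorem 2). We know of no earlier steady-state selection rule with a comparable guarantee on general fronts.

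The proof has two parts. First, we consider procedures that ask monotone questions about the problem and must keep every solution they receive. Any such procedure can be encoded in a Pareto-compliant indicator whose local optima reproduce its output. Second, we give a procedure of this kind that spends $o(N)$ solutions on surveying the front and places the rest almost optimally.

Several ingredients come from earlier work. Lexicographic set preferences appear in [15,22], and monotone questions generalize the gap queries of [18]. The survey starts with a farthest-point rule [9,20] and interpolates by convex hulls, in the spirit of [10]. We also use the shifting technique [12] and the asymptotics of best packing [3].

Section 2 gives the definitions. Section 3 constructs the indicator and proves the theorems. Section 4 shows that the guarantee has to be asymptotic. Sections 5 and 6 contain a discussion and conclusions.

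## 2. Even spacing and Pareto compliance

We consider

$$\min F(x)=(f_1(x),\dots,f_m(x)),\qquad x\in S_x, \tag{1}$$

where $m\ge2$, $S_x\subset\mathbb R^n$ is a compact box with nonempty interior, and $F$ is continuous. We assume $S_y=F(S_x)\subset[0,1]^m$. Any known bound on the objectives gives this after a translation and a common rescaling. The Pareto front is denoted by $PF$ and its closure by $P$. Since $S_y$ is compact, $P\subset S_y$, and every point of $S_y$ is weakly dominated by a point of $PF$.

The relations $\le$ and $<$ between vectors are meant in every coordinate. We write $|\cdot|$ for the Euclidean norm, $v_+$ for the coordinatewise positive part, $\mathbf 1=(1,\dots,1)$, and $\mathcal H^k$ for $k$-dimensional Hausdorff measure. A set is *$s$-separated* if its pairwise distances are at least $s$.

### 2.1. Nearly optimal representations of the front

An *archive* is an $N$-tuple of solutions, identified with its objective vectors $A=(a_1,\dots,a_N)$. Put

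$$\operatorname{div}(A)=\min_{i\ne j}|a_i-a_j|,\qquad \operatorname{cov}(A)=\max_{y\in S_y}\min_i|(a_i-y)_+| .$$

Let $\delta_N(X)$ be the supremum of $\operatorname{div}$ over $N$-point subsets of $X$, and let $\delta_N=\delta_N(PF)=\delta_N(P)$.

In the terminology of [5], $\operatorname{cov}(A)\le\delta$ says that every feasible vector is weakly $\delta$-ball dominated by a member of $A$. A B-Pareto front satisfies $\operatorname{cov}(A)\le\operatorname{div}(A)\le\delta_N$. We measure archives against the upper bound $\delta_N$.

**Definition 1.** An archive $A\subset PF$ is an **$\varepsilon$-B-Pareto front** if

$$\operatorname{div}(A)\ge(1-\varepsilon)\delta_N\quad\text{and}\quad \operatorname{cov}(A)\le(1+\varepsilon)\delta_N. \tag{2}$$

**Example 1** (*Maximizing the distance directly*). Let the front consist of two disjoint collinear segments with lengths in the ratio $1:\eta$. Place points with spacing $2s$ on the first and $s$ on the second, endpoints included, where $s$ is small. No single exchange increases $\operatorname{div}$, and none preserves it with fewer closest pairs. Yet $\operatorname{div}/\delta_N\to(\frac12+\eta)/(1+\eta)$ as $s\to0$, which is close to $\frac12$ for small $\eta$. □

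### 2.2. Indicators and stable archives

For finite nonempty sets write $A\preceq B$ if every $b\in B$ satisfies $a\le b$ for some $a\in A$. Indicators are to be minimized.

**Definition 2.** An indicator $I$ is **weakly Pareto-compliant** if $A\preceq B$ implies $I(A)\le I(B)$. It is **strictly Pareto-compliant** if, in addition, the inequality is strict whenever $B\not\preceq A$. An archive is **stable** if replacing one member by a point of $S_y$ never decreases $I$.

### 2.3. Regular fronts

A *$k$-dimensional Lipschitz graph* is, in some orthonormal coordinates, the graph of a Lipschitz map on a subset of $\mathbb R^k$.

**Definition 3.** The front is **regular of dimension $k$**, where $1\le k\le m-1$, if $\mathcal H^k(P)>0$ and there are a closed set $\Sigma\subset P$ and a number $\kappa\ge1$ with the following properties. Here $P_\rho=\{y\in P:\operatorname{dist}(y,\Sigma)\ge\rho\}$, and $P_\rho=P$ if $\Sigma$ is empty.

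1. $P$ lies in finitely many $k$-dimensional Lipschitz graphs, and $\Sigma$ lies in finitely many $(k-1)$-dimensional ones.
2. For all small $\rho>0$ and all $y\in P_\rho$,
$$|x-y|\le\rho^{-\kappa}\max_i(x_i-y_i)\qquad(x\in P), \tag{3}$$
and there is an affine $k$-plane $T_y$ through $y$ with
$$\operatorname{dist}(x,T_y)\le\rho^{-\kappa}|x-y|^2\ \ (x\in P),\qquad \operatorname{dist}(x,P)\le\rho^{-\kappa}|x-y|^2\ \ (x\in T_y). \tag{4}$$

Condition (3) bounds the trade-offs, as in proper efficiency [8], and (4) bounds the curvature. Both bounds may blow up near $\Sigma$.

**Lemma 1.** *Every infinite subanalytic Pareto front is regular. The front is subanalytic whenever the graph of $F$ is, in particular when $F$ is semialgebraic or is analytic near $S_x$.*

**Proof.** See Appendix A. □

After rescaling, this covers the continuous ZDT problems and DTLZ1–7, including their disconnected and degenerate fronts.

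**Lemma 2** (Borodachov, Hardin and Saff [3]). *There is $c_k\in(0,\infty)$ such that $N^{1/k}\delta_N(X)\to c_k\mathcal H^k(X)^{1/k}$ for every infinite compact $X\subset\mathbb R^m$ that is a Lipschitz image of a bounded subset of $\mathbb R^k$.*

For a regular front, Lemma 2 applies to every infinite compact subset of $P$. Property 1 also gives a constant $C$ such that, for $0<s\le\rho\le1$, every $s$-separated set $X\subset P$ satisfies

$$\#(X\cap B(y,\rho))\le C(\rho/s)^k,\qquad \#(X\setminus P_\rho)\le C\rho s^{-k}. \tag{5}$$

Here $B(y,\rho)$ is any closed ball of radius $\rho$. The second bound follows from the first by covering $\Sigma$ with $O(\rho^{1-k})$ balls of radius $\rho$.

## 3. Convergence to an $\varepsilon$-B-Pareto front for regular fronts

### 3.1. Construction of the indicator

Fix $N\ge2$ and a shift $\omega\in[0,1)$. Put $g=N^{-2}$ and

$$\mathbb G=g(\mathbb Z^m+\omega\mathbf 1)\cap[0,2]^m .$$

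The *rounding* $\hat y$ of $y$ is the least point of $g(\mathbb Z^m+\omega\mathbf 1)$ with $y<\hat y$. Rounding is monotone and $\hat y\le y+g\mathbf 1$. For a grid point $z$, the conditions $\hat y\le z$ and $y<z$ are equivalent. Write $\hat A$ for the set of roundings of $A$, and $Y$ for the set of roundings of $S_y$.

If $x$ is a minimal element of $Y$, then every $y\in S_y$ with $y<x$ has $\hat y=x$. In particular, we can choose $x^\circ\in PF$ whose rounding is $x$, so that $|x^\circ-x|\le\sqrt m\,g$.

A set $T\subset\mathbb G$ is a *down-set* if $x\in T$, $x'\in\mathbb G$ and $x'\le x$ imply $x'\in T$.

**Definition 4.** A **probing procedure** is a deterministic procedure that accesses a nonempty input $X\subset\mathbb G$ only by asking down-sets $T$. If $T\cap X=\emptyset$, the answer is "no". Otherwise the procedure *receives* the lexicographically smallest point of $T\cap X$. It halts when it has received $N$ points, counted with repetition. From any state, a run of "no" answers must lead to the question $\mathbb G$ in finitely many steps. The sequence $q_1,\dots,q_N$ of received points is the **transcript** of $X$.

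Every received point is a minimal element of $X$, because the questions are down-sets.

Suppose that $q_1,\dots,q_{j-1}$ have been received. Let $T_1,T_2,\dots,\mathbb G$ be the questions that would follow under successive "no" answers. Order $\mathbb G$ by the first of these sets that contains a point, and break ties lexicographically. This *$j$th order* is a linear extension of $\le$, and $q_j$ is the first element of $X$ in it. The point $q_j$ also determines which question was answered. By induction, the $j$th order depends only on $q_1,\dots,q_{j-1}$.

For a finite nonempty $A\subset[0,1]^m$, let $q_1,\dots,q_N$ be the transcript of $\hat A$. Let $\pi_j(A)\in\{0,\dots,\#\mathbb G-1\}$ be the position of $q_j$ in the $j$th order. With $HV$ the hypervolume for the reference point $2\cdot\mathbf 1$, define

$$V(A)=HV(A)\prod_{j=1}^N\max_{a\in A}\prod_{i=1}^m(q_{j,i}-a_i)_+,\qquad I(A)=\sum_{j=1}^N\pi_j(A)\,(\#\mathbb G)^{N-j}-V(A). \tag{6}$$

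We have $0<V(A)\le2^mg^{mN}<1$. Thus $I$ compares the vectors $(\pi_1,\dots,\pi_N)$ lexicographically and uses $V$ only to break ties.

**Lemma 3.** *For every probing procedure, $I$ is strictly Pareto-compliant.*

**Proof.** Let $A\preceq B$, so that $\hat A\preceq\hat B$. Suppose the transcripts differ, first at index $j$. Both use the same $j$th order, and $\hat A$ contains a point that weakly dominates the $j$th point received from $\hat B$. Hence $\pi_j(A)<\pi_j(B)$ and $I(A)<I(B)$.

If the transcripts agree, each factor of $V(A)$ is at least the corresponding positive factor of $V(B)$. If also $B\not\preceq A$, then $HV(A)>HV(B)$. □

Let $q_1^*,\dots,q_N^*$ be the transcript of $Y$. For an archive $A$, let $\ell(A)$ be the largest $j\ge0$ with $q_1^*,\dots,q_j^*\in\hat A$. Call $A$ **settled** if $\ell(A)=N$.

**Lemma 4.**

1. *If $\ell(A)>\ell(B)$, then $I(A)<I(B)$.*
2. *If $\ell(A)=j<N$ and $y\in S_y$ satisfies $y<q^*_{j+1}$, then exchanging a suitable member of $A$ for $y$ increases $\ell$.*
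3. *Every stable archive is settled. If the $q_j^*$ are distinct, every stable archive lies in $PF$.*

**Proof.** Since $\hat A\subset Y$, induction shows that the first $\ell(A)$ entries of the transcript of $\hat A$ are those of $Y$. The next entry, if there is one, has a strictly larger position than that of $Y$. This proves 1.

For 2, keep one member for each of $q_1^*,\dots,q_j^*$ and exchange any other member for $y$. By minimality, $\hat y=q^*_{j+1}$.

By 1 and 2, a stable archive is settled. If the $q_j^*$ are distinct, its members have exactly these roundings. Suppose a member $a$ is dominated by $y\in PF$. Then $\hat y=\hat a$, so $y$ is not a member. Being Pareto-optimal, $y$ is not weakly dominated by any member. Exchanging $a$ for $y$ decreases $I$ by Lemma 3, a contradiction. □

### 3.2. Description of the procedure and of the MOEA

It remains to find a probing procedure whose output on $Y$ is evenly spaced. The difficulty is that a question cannot request a point *near* a location $z$. It can only request a point that dominates $z$. The answer may lie far from $z$ and close to an earlier answer, and it cannot be discarded. Our procedure therefore tests many locations at once before using any of them. A test answered "no" costs no point.

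Put

$$L=\lceil\ln N\rceil,\qquad K=1+\lceil N/L^m\rceil,\qquad \xi=\frac1{4m+\lceil\ln L\rceil}.$$

**Lemma 5.** *Let $Z\subset\mathbb G$, $N'\ge2$ and $N''=\lceil N'/(1-m\xi)\rceil\le\#Z$. For fixed $m$, one can compute in time polynomial in $N$ a set $W\subset Z$ with $\#W=N'$ and $\operatorname{div}(W)\ge(1-2\sqrt m\,\xi)\,\delta_{N''}(Z)$.*

**Proof.** See Appendix B. □

In Algorithm 1, maximal separated sets are chosen greedily in lexicographic order. If a step cannot be carried out, or the last stage ends before $N$ points are received, the procedure asks $\mathbb G$ until it halts. It is therefore defined on every input.

**Algorithm 1. The probing procedure**

**Stage 1 (survey).** Ask $\mathbb G$ and call the answer $p_1$. For $j=2,\dots,K$ put
$$\gamma_j(x)=\min_{i<j}\max_l\,(p_{i,l}-x_l).$$
Ask the sets $\{\gamma_j\ge v\}$, for the values $v$ of $\gamma_j$ on $\mathbb G$ in decreasing order, until a point $p_j$ is received.

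Then set $r=\gamma_K(p_K)$, which is required to be positive, and
$$\tau=r/L^{m+3},\qquad H_j=\operatorname{conv}\{p_i:|p_i-p_j|\le Lr\}.$$
Let $Z_j$ consist of the points of $\mathbb G$ that are roundings of points of $H_j+\tau\mathbf 1$. Its elements are called *sites*.

**Stage 2 (tests).** A site $z$ is *blocked* if $z\ge p-(r/L)\mathbf 1$ for some point $p$ received so far. For $j=1,\dots,K$ ask
$$U_j=\{x:\ x\le z\text{ and }x\not\ge z-L\tau\mathbf 1\text{ for some unblocked }z\in Z_j\}.$$
Let $Z$ be the set of sites that are unblocked at the end of this stage and belong to some $Z_j$ whose test was answered "no".

**Stage 3 (plan; no questions).** Apply Lemma 5 with $N'=\lceil(1+\xi)N\rceil$ to obtain $W\subset Z$. Fix $\delta=\operatorname{div}(W)$ and set $O=\emptyset$.

For $z\in Z$, let the *ring* $C(z)$ be a maximal $\delta$-separated subset of
$$\{z'\in Z:\delta\le|z'-z|\le\delta+L\tau\}.$$
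Call $z$ *optional* if every point of $Z\cap B(z,\delta)$ is within $(1+1/L)\delta$ of $C(z)$. Choose a maximal $6\delta$-separated list of optional sites. While $\#W>(1-\xi^2)N$, take the next site $o$ of the list and do the following:

- delete $W\cap B(o,3\delta)$ from $W$;
- add $C(o)$ to $W$, and add $o$ to $O$;
- enlarge $W$ until $W\cup O$ is a maximal $\delta$-separated subset of $Z$.

**Stage 4 (placement).** For each $z\in W$, ask $\{x:x\le z\}$.

**Stage 5 (gaps).** Repeat the question
$$\{x:\ |(p-x)_+|>(1+2/L)\delta\text{ for every point }p\text{ received so far}\}$$
until the answer is "no".

**Stage 6 (completion).** For each $o\in O$ at distance at least $\delta$ from all points of Stage 5, ask $\{x:x\le o\}$.

All these questions are down-sets. An optional site may be occupied or left empty without spoiling either inequality in (2). This freedom lets the procedure end with exactly $N$ points.

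Let $I_N$ be the indicator (6) of Algorithm 1. It depends only on $m$, $N$ and $\omega$. For fixed $m$ it can be evaluated on an archive in time polynomial in $N$, with real arithmetic and rounding at unit cost. Indeed, $\#\mathbb G=O(N^{2m})$, each list of questions has polynomial length, and membership in $Z_j$ is a linear feasibility problem.

**Algorithm 2. The $(N+1)$ MOEA**

1. Start with any archive $A^{(0)}$.
2. In generation $t$, create one offspring.
3. From $A^{(t)}$ and the offspring, keep $N$ solutions with the least value of $I_N$. They form $A^{(t+1)}$.

We assume that, conditionally on the past, the offspring has density at least $c_0>0$ on $S_x$, with $c_0$ independent of $N$ and $t$. Infeasible offspring are discarded. A fixed continuous positive mutation density, as assumed in [5], has this property.

### 3.3. Analysis of the procedure

In this subsection the front is regular of dimension $k$, the input is $Y$, and $N$ is large. All estimates depend only on the front and are uniform in $\omega$. Put

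$$h=N^{-1/k},\qquad R=L^{-1/(2\kappa)}.$$

Then $\delta_N\asymp h$ by Lemma 2, and (3) and (4) hold on $P_R$ with constant $\sqrt L$. Also $R=o(\xi^2)$ and $K=O(RN)$. Stages 1 and 2 receive at most $2K<N$ points.

**Lemma 6.** *The points $p_1,\dots,p_K$ are $r$-separated, and each point of $P_R$ is within $3\sqrt L\,r$ of one of them. Moreover $r\asymp K^{-1/k}\asymp hL^{m/k}$. Consequently*

$$h=o(r/L),\quad L\tau=O(h/L^2),\quad g=o(\tau),\quad L^2r^{3/2}=o(\tau),\quad Lr=o(R). \tag{7}$$

**Proof.** The point $p_j$ maximizes $\gamma_j$ on $Y$, and $\gamma_{j+1}\le\gamma_j$. Hence $\gamma_j(p_j)\ge r$, which gives the separation. The points $p_j^\circ$ are then $(r-g)$-separated, so $r\le g+\delta_K=O(K^{-1/k})$.

For $y\in P$ we have $\gamma_K(\hat y)\le r$. Thus $p_i^\circ<p_i\le y+(r+g)\mathbf 1$ for some $i$. If $y\in P_\rho$, then (3) gives
$$|p_i^\circ-y|\le\rho^{-\kappa}(r+g).$$
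Fix a small $\rho$ with $\mathcal H^k(P_\rho)>0$. The part of $P$ in a ball of radius $s$ has measure $O(s^k)$, so $K(r+g)^k$ is bounded below. Since $g=o(K^{-1/k})$, we obtain $r\asymp K^{-1/k}$. Taking $\rho=R$ instead gives the assertion about $P_R$.

Finally, (7) follows from $1\le k<m$, because $r$ equals $N^{-1/k}$ up to a power of $L$. □

In particular, $\tau\to0$, so all roundings of points of $H_j+\tau\mathbf 1$ lie in $\mathbb G$.

**Lemma 7.** *The points received in Stages 1 and 2 are $(r/L)$-separated. If $z\in Z$, $x\in Y$ and $x\le z$, then $|x-z|\le\sqrt m\,L\tau$, and $x$ is farther than $r/L$ from all those points.*

**Proof.** If $z$ is not blocked by $p$ and $x\le z$, then $x_l<p_l-r/L$ in some coordinate $l$. Together with Lemma 6, this proves both separation statements. A site $z\in Z$ was unblocked during a test answered "no". Hence every $x\in Y$ with $x\le z$ satisfies $x\ge z-L\tau\mathbf 1$. □

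Lemma 7 holds for every site of $Z$, including those near singularities. We next show that $Z$ models almost all of the front accurately. Call a site $z$ **sound** if some $y\in P$ satisfies $y<z$ and $|z-y|\le2\sqrt m\,\tau$. For a sound site, the question $\{x:x\le z\}$ yields a point.

**Lemma 8.** *Fix $c>0$.*

1. *Every site within $3Lr$ of $P_R$ is sound. A $ch$-separated set of sites contains $O(RN)$ unsound ones.*
2. *There is a set $E$, independent of $c$, with $P\setminus P_{2R}\subset E\subset P$ and the following properties. Every point of $P\setminus E$ is within $2\sqrt m\,\tau$ of $Z$, and every $ch$-separated subset of $E$ has $O(RN)$ points.*

**Proof.** *Part 1.* Put $\rho=r^{1/(2\kappa)}$, and suppose $y=p_j^\circ\in P_\rho$. By (4) and (7), the points spanning $H_j$ are within
$$r^{-1/2}(2Lr)^2+\sqrt m\,g=o(\tau)$$
of $T_y$. By convexity, so is every $w\in H_j$. The projection of $w$ onto $T_y$ is within $2Lr$ of $y$, so by (4) it is within $o(\tau)$ of $P$. Hence some $y'\in P$ has $|y'-w|=o(\tau)$, and the rounding of $w+\tau\mathbf 1$ is sound.

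Every site of $Z_j$ is within $2Lr$ of $p_j^\circ$. Unsound sites therefore lie within $2Lr$ of $P\setminus P_\rho$. Since $\rho+5Lr<R$, the first assertion follows.

As $Lr\le\rho$, (5) shows that the unsound sites are covered by $O(\rho(Lr)^{-k})$ balls of radius $3Lr$. Each ball contains $O((Lr/h)^m)$ points of a $ch$-separated set. The total is at most $\rho N$ times a power of $L$. This is $O(RN)$, because $\rho$ is polynomially small in $N$.

*Part 2.* Let $E$ consist of $P\setminus P_{2R}$ and the sets $P\cap B(p^\circ,2r/\sqrt L)$, where $p$ ranges over the points of Stages 1 and 2. By (5), a $ch$-separated subset of $E$ has size at most
$$O(RN)+O\big(K(r/(h\sqrt L))^k\big)=O(RN)+O(NL^{-k/2})=O(RN).$$

Let $y\in P\setminus E$, and choose $j$ with $|p_j-y|\le3\sqrt L\,r$. All points of $P$ within $4Lr$ of $y$ lie in $P_R$. We check three facts.

*(a) $Z_j$ contains a site close to $y$.* Let $v$ be a unit vector parallel to $T_y$. By (4) and Lemma 6, some $p_i$ is within $o(Lr)$ of $y+(Lr/4)v$. This point belongs to $H_j$ and satisfies $\langle p_i-y,v\rangle>0$. As $v$ is arbitrary, the separation theorem shows that $y$ lies in the projection of $H_j$ onto $T_y$. By (4), all of $H_j$ is within $o(\tau)$ of $T_y$. Thus some $w\in H_j$ has $|w-y|=o(\tau)$. The rounding $z$ of $w+\tau\mathbf 1$ satisfies $|z-y|\le2\sqrt m\,\tau$.

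*(b) The test $U_j$ is answered "no".* Otherwise it yields a minimal $x\in Y$ with $x\le z'$ and $x\not\ge z'-L\tau\mathbf 1$ for some $z'\in Z_j$. The site $z'$ is within $3Lr$ of $y$. By Part 1, it is within $2\sqrt m\,\tau$ of some $y'\in P$, and $y'\in P_R$. Since $x^\circ<z'$, (3) gives $|x^\circ-y'|=O(\sqrt L\,\tau)$. Hence $|x-z'|=O(\sqrt L\,\tau)<L\tau$, a contradiction.

*(c) The site $z$ is never blocked.* If $p$ blocked $z$, then $p^\circ\le y+(2r/L)\mathbf 1$. By (3), $|p^\circ-y|\le2r/\sqrt L$, which contradicts $y\notin E$.

Therefore $z\in Z$. □

**Lemma 9.** *Stage 3 can be carried out, and $\delta=(1+o(1))\delta_N$. At its end, $W$ and $O$ are disjoint, $W\cup O$ is $\delta$-separated, and every point of $Z$ is within $(1+1/L)\delta$ of $W$. Moreover*

$$(1-\xi^2)N-7^m\le\#W\le(1-\xi^2)N,\qquad \#O\ge7^{-m}\xi N. \tag{8}$$

**Proof.** *The value of $\delta$.* In the application of Lemma 5, $N''=(1+o(1))N$. Take a best packing of $P$ with $N''+\lceil\xi N\rceil$ points. By Lemma 2, its minimum distance is $(1-o(1))\delta_N$. Delete its $O(RN)$ points in $E$, and move the others to nearby points of $Z$ by Lemma 8. At least $N''$ distinct points remain. Hence Lemma 5 applies and gives $\delta\ge(1-o(1))\delta_N$.

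Conversely, take any $\delta$-separated subset of $Z$. Deleting its $O(RN)$ unsound sites and moving the others to $P$ gives a $(\delta-4\sqrt m\,\tau)$-separated subset of $P$. For the initial $W$, at least $N$ points remain, so $\delta\le(1+o(1))\delta_N$. In general, Lemma 2 gives

$$\#X\le(1+o(1))N\quad\text{for every }\delta\text{-separated }X\subset Z. \tag{9}$$

*There are many optional sites.* Suppose that $y\in P$ and $B(y,3\delta)\cap E=\emptyset$. Let $z\in Z$ be within $2\sqrt m\,\tau$ of $y$. We claim that $z$ is optional.

Any $z'\in Z\cap B(z,\delta)$ is sound by Lemma 8, and hence within $O(\tau)$ of $T_y$ by (4). So $z'$ is within $O(\tau)$ of a segment $[y,y+\delta v]$, where $v$ is a unit vector parallel to $T_y$. By (4) and Lemma 8, some $z''\in Z$ is within $O(\tau)$ of $y+(\delta+L\tau/2)v$. Then $\delta\le|z''-z|\le\delta+L\tau$.

By maximality of the ring, some $u\in C(z)$ has $|u-z''|\le\delta$. This $u$ is within $\delta+O(L\tau)$ of both ends of the segment, and by convexity of all its points. Using (7), we get $|u-z'|\le\delta+O(L\tau)\le(1+1/L)\delta$. The claim follows.

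By Lemma 2, $P$ has a $7\delta$-separated subset of size $\Omega(N)$. Only $O(RN)$ of its points have $B(y,3\delta)\cap E\neq\emptyset$, since choosing a point of $E$ in each such ball gives a $\delta$-separated set. Thus there is a $6\delta$-separated set of $\Omega(N)$ optional sites. A ball of radius $6\delta$ contains at most $3^m$ of them, so the maximal list in Stage 3 also has length $\Omega(N)$.

*The loop.* Each ring lies within $2\delta$ of its centre, and the centres are $6\delta$-separated. Each pass therefore keeps $W$ and $O$ disjoint, keeps their union $\delta$-separated, and leaves earlier rings intact. If the list were exhausted with $\#W>(1-\xi^2)N$, then $\#W+\#O$ would contradict (9). So the loop ends normally. Each pass deletes at most $7^m$ points from $W$, and initially $\#W\ge(1+\xi)N$. This gives (8).

At the end, maximality puts every point of $Z$ within $\delta$ of $W$ or of some $o\in O$. In the second case it is within $(1+1/L)\delta$ of $C(o)\subset W$. □

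**Proposition 1.** *The transcript of $Y$ satisfies*

$$\min_{i\ne j}|q_i^*-q_j^*|\ge(1-o(1))\delta_N,\qquad \max_{x\in Y}\min_j|(q_j^*-x)_+|\le(1+o(1))\delta_N .$$

**Proof.** Stages 1–4 receive at most $2K+(1-\xi^2)N<N$ points, so they are completed.

We claim that every point $x$ received in Stage 5 has $x^\circ\in E$. Otherwise Lemmas 8 and 9 give $w\in W$ with $|w-x^\circ|\le(1+1/L)\delta+O(\tau)$. The site $w$ is sound by Lemma 8. By Lemma 7, Stage 4 received a point $p$ within $\sqrt m\,L\tau$ of $w$. By (7), $|p-x|\le(1+2/L)\delta$, which contradicts the question that yielded $x$.

Each point of Stage 5 is farther than $\delta$ from all earlier points. The corresponding points $x^\circ$ are thus $(\delta/2)$-separated in $E$, and there are $O(RN)$ of them. Since $R=o(\xi^2)$, fewer than $N$ points are received in Stages 1–5. Stage 5 therefore ends with "no", which proves the second inequality.

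Each point of Stage 5 excludes at most one site of $O$ from Stage 6, and $W\cup O$ contains $O(RN)$ unsound sites. If the procedure did not halt, Stages 4 and 6 would together yield at least
$$\#W+\#O-O(RN)\ge\big(1-\xi^2+7^{-m}\xi-O(R)\big)N>N$$
points. So it halts during Stage 6.

It remains to check all pairs of received points.

- Two points of Stages 1–2, or one such point and one of Stage 4 or 6, are at least $r/L>\delta$ apart by Lemma 7.
- Two points of Stages 4 and 6 come from different sites of $W\cup O$, so they are at least $\delta-2\sqrt m\,L\tau$ apart.
- A point of Stage 5 is farther than $\delta$ from every earlier point, and at least $\delta-\sqrt m\,L\tau$ from every point of Stage 6.

By (7) and Lemma 9, the first inequality follows. □

### 3.4. The convergence theorems

**Theorem 1.** *The indicator $I_N$ is strictly Pareto-compliant. Suppose that the front of (1) is regular, for example infinite and subanalytic, and let $\varepsilon>0$. There is $N_0$, depending only on the front and $\varepsilon$, such that for all $N\ge N_0$ and all $\omega$:*

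1. *every settled archive satisfies (2) and lies within $\sqrt m\,N^{-2}$ of $PF$;*
2. *every stable archive is an $\varepsilon$-B-Pareto front.*

**Proof.** Compliance is Lemma 3. For large $N$, the $q_j^*$ are distinct by Proposition 1. The members of a settled archive can then be numbered so that $\hat a_j=q_j^*$. Thus $a_j$ is within $\sqrt m\,g$ of both $q_j^*$ and $(q_j^*)^\circ$. For $y\in S_y$,
$$|(a_j-y)_+|\le|(q_j^*-\hat y)_+|+\sqrt m\,g .$$
As $g=o(\delta_N)$, Proposition 1 gives (2). Assertion 2 now follows from Lemma 4. □

**Corollary 1.** *Let the front be regular of dimension $k$, and let $A_N$ be any stable archive for $I_N$. As $N\to\infty$, the empirical measures of $A_N$ converge weakly to the normalized restriction of $\mathcal H^k$ to $P$.*

**Proof.** Suppose a compact set $X\subset P$ contains at least $\theta N$ members of $A_N$ for infinitely many $N$, where $\theta>0$. Along these $N$ we have $\delta_{\lceil\theta N\rceil}(X)\ge(1-o(1))\delta_N$. Lemma 2 gives $\theta\le\mathcal H^k(X)/\mathcal H^k(P)$. The portmanteau theorem completes the proof. □

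**Theorem 2.** *Let the front of (1) be regular, let $N\ge N_0$ be as in Theorem 1, and run Algorithm 2 with offspring density at least $c_0$ on $S_x$.*

1. *The archive never deteriorates: if $s<t$ and $A^{(s)}\preceq A^{(t)}$, then $A^{(t)}\preceq A^{(s)}$.*
2. *Almost surely there is a finite time $T_N$ from which the archive is settled, and hence satisfies (2), forever. Almost surely every accumulation point of $(A^{(t)})$ is an $\varepsilon$-B-Pareto front.*
3. *If $F$ is Hölder continuous with exponent $\beta\in(0,1]$, then for almost every $\omega$,*
$$\mathbb E\,T_N=O\big(N^{1+(2m+4)n/\beta}\big)\qquad(N\to\infty),$$
*uniformly over initial archives.*

**Proof.** The value $I_N(A^{(t)})$ never increases, so assertion 1 follows from strict compliance.

By Lemma 4, $\ell(A^{(t)})$ never decreases. If it equals $j<N$, it increases whenever the offspring lies in $\{x\in S_x:F(x)<q^*_{j+1}\}$. This set is nonempty and relatively open, so it is hit with probability bounded below in each generation. Hence the first time $T_N$ with $\ell=N$ is almost surely finite.

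Let $V^*$ be the function $V$ of (6) with the points $q_j$ fixed at $q_j^*$. It is continuous on the compact set of all archives. It is positive exactly on the settled archives, where it equals $V$. After time $T_N$ it never decreases. Let $\Delta(A)\ge0$ be the largest increase of $V^*$ obtainable by one exchange. Then $\Delta$ is continuous too.

Fix $\eta>0$, and suppose that $t\ge T_N$ and $\Delta(A^{(t)})>\eta$. By uniform continuity, $V^*$ then increases by at least $\eta/2$ in the next generation, with conditional probability bounded below independently of $t$. Since $V^*<1$, almost surely only finitely many generations have $\Delta(A^{(t)})>\eta$. Thus $\Delta(A^{(t)})\to0$ almost surely.

Every accumulation point consequently has $V^*>0$ and $\Delta=0$. It is settled. An exchange that decreased $I_N$ would have to give a settled archive with larger $V^*$, so it is also stable. Theorem 1 proves assertion 2.

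For assertion 3, define the depth
$$d(z)=\max_{y\in S_y}\min_i(z_i-y_i).$$
Each $q_j^*$ has positive depth. For $v\in\mathbb Z^m$ we have $d(gv+g\omega\mathbf 1)=d(gv)+g\omega$, and only $O(N^{2m})$ vectors $v$ can give points of $\mathbb G$. Put $\eta_N=N^{-2m-4}$. The shifts $\omega$ for which some point of $\mathbb G$ has depth in $(0,\eta_N)$ form a set of measure
$$O(N^{2m}\eta_N/g)=O(N^{-2}).$$
By the Borel–Cantelli lemma, for almost every $\omega$ and all large $N$, every $q_j^*$ has depth at least $\eta_N$.

By Hölder continuity, each set $\{x\in S_x:F(x)<q_j^*\}$ then contains the intersection of $S_x$ with a ball of radius $\Omega(\eta_N^{1/\beta})$ centred in $S_x$. Each of the at most $N$ increases of $\ell$ therefore takes $O(\eta_N^{-n/\beta})$ generations in expectation. □

## 4. A limit on what Pareto compliance allows

The threshold $N_0$ depends on the front. With three or more objectives this is unavoidable, even for global optima and even if only a small fraction of $\delta_N$ is required.

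**Proposition 2.** *Let $m\ge3$, $N\ge2$ and $\eta>0$. Let $I$ be a weakly Pareto-compliant indicator that attains its minimum over archives of size $N$ on every problem (1). There is a problem whose front is a polygonal curve and which has an $I$-optimal archive $A$ with $\operatorname{div}(A)\le\eta\,\delta_N$.*

**Proof.** For $0<s\le1$, let $A$ be optimal on the segment
$$S=\{(u,s-u,0,\dots,0):0\le u\le s\}.$$
Choose a continuous piecewise linear $w:[0,s]\to[0,1]$ that vanishes at the first coordinates of the members of $A$ and takes the value $1$ somewhere. The curve
$$S'=\{(u,s-u,w(u),0,\dots,0):0\le u\le s\}$$
is its own Pareto front and contains $A$. Every archive in $S'$ is weakly dominated by its projection to $S$. Hence $A$ is also optimal on $S'$.

However, $\operatorname{div}(A)\le\sqrt2\,s$, while $\delta_N(S')\ge1/(N-1)$ because the third coordinate covers $[0,1]$. Take $s$ small. □

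## 5. Discussions

Algorithm 2 has no clock and stores no model of the front between generations. About $N/(\ln N)^m$ members of the archive carry the model, and the indicator gives them priority. The minimum distance may decrease before time $T_N$, which is how the algorithm avoids the trap of Example 1. There is no conflict with the negative results in [4,22], which concern maximizing the hypervolume.

Lemmas 3 and 4 hold for every probing procedure. They reduce the design of a non-deteriorating steady-state archive to the design of an adaptive sequence of monotone questions. This may be useful for goals other than packing.

The results show what is possible, and we make no claim of practical efficiency. The indicator depends on $N$ and is discontinuous. The error terms in the proof decay slowly, and the exponent in Theorem 2 is large because only a lower bound on the mutation density is used. No numerical experiments were performed. We have also not shown that every continuous convex problem considered in [5] has a regular front. It remains open whether Theorem 1 can be achieved by a continuous indicator, or by one that does not depend on $N$.

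## 6. Conclusions

On each infinite subanalytic Pareto front, strict Pareto compliance and one-at-a-time selection are compatible with asymptotically optimal spacing. For large $N$, every local optimum of $I_N$ is nearly a B-Pareto front. An elitist $(N+1)$ MOEA with mutation density bounded below reaches this quality almost surely without deteriorating. For Hölder problems in fixed dimensions and almost every grid shift, it does so in expected polynomial time.

## Appendix A. Proof of Lemma 1

We use the following standard facts [6]. Bounded subanalytic subsets of Euclidean space are exactly the bounded sets definable in the o-minimal structure $\mathbb R_{\rm an}$. Definable sets are closed under first-order definitions, and admit finite $C^2$ stratifications and definable choice. A nonempty definable set $X$ satisfies $\dim(\overline X\setminus X)<\dim X$. A definable real function of $\rho>0$ is at most $\rho^{-\kappa}$ for some $\kappa\ge1$ and all small $\rho$.

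We also use Kurdyka's decomposition [13]. It implies that a bounded subanalytic set of dimension at most $j$ lies in finitely many $j$-dimensional Lipschitz graphs.

The front has a first-order definition in terms of the graph of $F$. This proves the second sentence of the lemma.

Now let $PF$ be infinite and subanalytic, of dimension $k$. Then $k\ge1$ and $\mathcal H^k(P)>0$. Also $k\le m-1$, because $PF$ has no interior.

Let $\Gamma_0$ be the set of points of $P$ near which $P$ coincides with $PF$ and is a $k$-dimensional $C^2$ manifold. Then $\dim(P\setminus\Gamma_0)<k$. Let $\Gamma\subset\Gamma_0$ be the relatively open set on which the tangent space contains no nonzero vector $v\ge0$.

Suppose that $\Gamma_0\setminus\Gamma$ had dimension $k$. Definable choice would give a nowhere vanishing $C^1$ tangent field $v\ge0$ on an open piece of $\Gamma_0$. An integral curve would contain two distinct comparable points of $PF$, which is impossible. Hence $\Sigma=P\setminus\Gamma$ is closed and has dimension less than $k$. Kurdyka's decomposition gives property 1 of Definition 3.

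Fix $\rho>0$. The set $P_\rho$ is a compact subset of $\Gamma$. By Taylor's theorem and compactness, (4) holds on it, for the tangent planes $T_y$, with some finite constant in place of $\rho^{-\kappa}$.

The same is true of (3). Otherwise there are $y_j\in P_\rho$ and $x_j\in P\setminus\{y_j\}$ such that
$$y_j\to y,\qquad x_j\to x,\qquad \frac{x_j-y_j}{|x_j-y_j|}\to v\le0 .$$
If $x\ne y$, then $x\in S_y$ dominates $y\in PF$. If $x=y$, then $-v\ge0$ is a unit tangent vector at $y\in\Gamma$. Both cases are impossible.

The least constant $M(\rho)\ge1$ that works in (3) and (4) is therefore a finite definable function of $\rho$. It is at most $\rho^{-\kappa}$ for some $\kappa\ge1$ and all small $\rho$. This is property 2. □

## Appendix B. Proof of Lemma 5

We use the shifting technique of Hochbaum and Maass [12]. Put $t=1/\xi$, an integer at least $4m$. For each positive distance $s$ between points of $Z$ and each $b\in\{0,\dots,t-1\}$, proceed as follows.

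1. Keep one point of $Z$ in each occupied half-open cube of the lattice $(s/t)\mathbb Z^m$.
2. Discard the kept points $z$ that have $\lfloor z_i/s\rfloor\equiv b\pmod t$ for some $i$.
3. The remaining points lie in cubes of side $(t-1)s$ at mutual distance at least $s$, with at most $t^{2m}$ points in each. In each cube, find a largest $(1-2\sqrt m/t)s$-separated subset by exhaustive search. Take the union of these subsets.

Return $N'$ points of such a union, for the largest $s$ at which some union has at least $N'$ points.

To prove correctness, take $s=\delta_{N''}(Z)$ and an $s$-separated set of $N''$ points of $Z$. Replacing each by the point kept in its cube gives a $(1-2\sqrt m/t)s$-separated set of the same size. Each point is discarded for at most $m$ values of $b$. For some $b$, at least $(1-m/t)N''\ge N'$ points survive. So this value of $s$ succeeds, and the returned set has the required separation.

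The running time is $2^{t^{2m}}$ times a polynomial in $t$ and $\#Z$. Since $t=O(\ln\ln N)$, the first factor is $N^{o(1)}$. □
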